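\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title{Learning from Enumerations in the Ershov Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inductive Inference, Behaviorally Correct Learning, Ershov Hierarchy}
\subjclass[2020]{Primary 03D80, 68Q32; Secondary 03D55}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\upto}{\mathord{\upharpoonright}}
\newcommand{\cont}{\operatorname{content}}
\newcommand{\BC}{\mathrm{BC}}

\begin{document}

\begin{abstract}
Beros proved that if a uniformly computably enumerable family is not behaviorally correctly learnable, then every computable learner fails on a $\Delta^0_2$ enumeration of one of its members. We show that $\Delta^0_2$ cannot be replaced by any level of the Ershov hierarchy, and we determine which levels give the same notion of learning. For uniformly computably enumerable families, learning from $\alpha$-computably approximable enumerations becomes strictly harder at every step up to $\alpha=\omega+1$. At $\omega+1$ the hierarchy collapses: a family learnable at that level is learnable from any uniformly $\Delta^0_2$ sequence of enumerations, by a learner depending on the sequence. Such a family may still be unlearnable from arbitrary enumerations, even by a noncomputable learner.
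\end{abstract}

\maketitle

In Gold's model of learning \cite{gold}, a machine reads an enumeration of a computably enumerable (c.e.) set and, after each entry, conjectures an index for the set. In TxtEx-learning the conjectures must converge to one correct index. In behaviorally correct learning, or TxtBC-learning, almost all conjectures must be correct, but they may differ from each other. Both models demand success on every enumeration. It is natural to ask which enumerations are responsible for the difficulty of the task.

For TxtEx-learning the computable ones suffice: Blum and Blum \cite{bb} showed that a family learnable from computable enumerations is learnable from all enumerations. The analogous statement for TxtBC-learning is false, by results of Case and Lynes \cite{cl} and Freivalds \cite{freivalds}. Indeed, Case and Jain \cite{cj} showed that every uniformly computable family is TxtBC-learnable from computable enumerations. Beros \cite{beros} proved that, for uniformly c.e.\ (u.c.e.) families, the $\Delta^0_2$ enumerations suffice. This is the source of the upper bound in his theorem that TxtBC-learnability is $\Sigma^0_5$-complete.

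Between the computable and the $\Delta^0_2$ functions lies the Ershov hierarchy \cite{ershov,dg}. A function is $\alpha$-computably approximable ($\alpha$-c.a.) if it has a computable approximation in which the changes to each value are counted down below the ordinal $\alpha$. The $1$-c.a.\ functions are the computable ones. Let $\BC[\alpha]$ be the class of u.c.e.\ families that are TxtBC-learnable from $\alpha$-c.a.\ enumerations, and let $\BC$ be the class of those learnable from all enumerations. We prove that, for every computable ordinal $\alpha>\omega$,
\[
\BC[1]\supsetneq\BC[2]\supsetneq\BC[3]\supsetneq\cdots\supsetneq\BC[\omega]\supsetneq\BC[\omega+1]=\BC[\alpha]\supsetneq\BC .
\]
The last inequality shows that Beros's bound cannot be lowered to any level of the hierarchy. The equality shows that, although the hierarchy of functions keeps growing, the levels above $\omega+1$ expose no further unlearnable families. Below that point, a single additional change per entry always exposes more.

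To our knowledge, only the comparison $\BC[1]\supsetneq\BC$ of the two ends was known. Carlucci, Case and Jain \cite{ccj} have studied the Ershov hierarchy in learning theory, but they apply it to the hypotheses, whereas we apply it to the data.

Section \ref{exampleSec} constructs the family that witnesses the last inequality. Section \ref{collapseSec} proves the collapse, which holds for arbitrary families of c.e.\ sets. Section \ref{strictSec} proves the separations below $\omega+1$. For background in computability theory, see Soare \cite{soare}.

\section{Preliminaries}

We write $W_i$ for the $i^{th}$ c.e.\ set and $W_{i,s}$ for its finite approximation at stage $s$, with $W_{i,0}=\emptyset$. An \emph{enumeration} is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. Arguments of $T$ are called \emph{positions}. The set enumerated by $T$ is $\cont(T)$, the set of numbers in its range. A \emph{string} is a finite sequence over $\mathbb N\cup\{\#\}$, and its content is defined in the same way. We write $T\upto m$ for the initial segment of length $m$, and $\sigma\prec T$ if $\sigma$ is an initial segment of $T$. ``Almost all'' means all but finitely many.

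A \emph{learner} is a total computable function $M$ from strings to numbers. By the $s$-$m$-$n$ theorem, we may specify a learner by giving the sets $W_{M(\sigma)}$, c.e.\ uniformly in $\sigma$. For the same reason, partial learners would add no power, and there is an effective list $N_0,N_1,\ldots$ of learners that includes every learner up to the choice of indices for its hypotheses.

\begin{Definition}
A learner $M$ \emph{identifies} an enumeration $T$ if $W_{M(T\upto m)}=\cont(T)$ for almost all $m$. It \emph{learns} a family $\mathcal F$ \emph{from} a collection $\mathcal T$ of enumerations if it identifies every $T\in\mathcal T$ with $\cont(T)\in\mathcal F$. A family is \emph{TxtBC-learnable} if some learner learns it from all enumerations.
\end{Definition}

The theorem whose optimality we examine reads as follows. Our proofs do not depend on it.

\begin{Theorem}[Beros {\cite[Theorem 4.1]{beros}}]\label{berosThm}
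If a u.c.e.\ family is learnable from $\Delta^0_2$ enumerations, then it is TxtBC-learnable.
\end{Theorem}

\begin{Definition}[\cite{dg}]
Let $\alpha\geq1$ be a computably presented ordinal. An enumeration $T$ is \emph{$\alpha$-c.a.} if there are computable functions $T_s(p)$ and $o_s(p)<\alpha$ such that $T(p)=\lim_sT_s(p)$ and $o_{s+1}(p)\leq o_s(p)$, with strict inequality whenever $T_{s+1}(p)\neq T_s(p)$.
\end{Definition}

For $\alpha\leq\omega+1$ we use the standard presentation. In terms of a computable approximation to $T$, these levels have the following descriptions.
\begin{enumerate}
\item $(n+1)$-c.a.: each entry changes at most $n$ times.
\item $\omega$-c.a.: entry $p$ changes at most $b(p)$ times, for a total computable $b$.
\item $(\omega+1)$-c.a.: there is a partial computable $b$ such that, if entry $p$ changes at all, then $b(p)$ is defined and bounds the number of changes.
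\end{enumerate}
For larger $\alpha$ any computable presentation may be used. Every $(\omega+1)$-c.a.\ enumeration is then $\alpha$-c.a., since descending chains of any finite length can be found effectively below the element of rank $\omega$.

The pause symbol is only a convenience. Replacing every pause in $T$ by the first number that occurs in $T$ preserves being $\alpha$-c.a., and a learner can make this replacement itself. So for families of nonempty sets, forbidding pauses does not affect learnability from $\alpha$-c.a.\ enumerations.

\begin{Definition}
A sequence $(T_e)_{e\in\mathbb N}$ of enumerations is \emph{uniformly $\Delta^0_2$} if there is a computable function $T_{e,s}(p)$ with $T_e(p)=\lim_sT_{e,s}(p)$ for all $e$ and $p$.
\end{Definition}

For each $\alpha$, some uniformly $\Delta^0_2$ sequence contains all $\alpha$-c.a.\ enumerations. To obtain it, run the $e^{th}$ pair of programs for an approximation and a counter. At each position, report the latest value computed before any violation of the rules, or $\#$ if there is none.

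\section{Learning from Uniformly $\Delta^0_2$ Enumerations}\label{exampleSec}

Our first construction produces a family that violates Angluin's tell-tale condition \cite{angluin}, in such a way that no member of a given uniformly $\Delta^0_2$ sequence can take advantage of the violation.

\begin{Theorem}\label{exampleThm}
Let $(T_e)$ be uniformly $\Delta^0_2$. There is a u.c.e.\ family $\mathcal F$ that is learnable from $\{T_e:e\in\mathbb N\}$ but is not TxtBC-learnable, even if noncomputable learners are allowed.
\end{Theorem}

\begin{proof}
Call $k$ the \emph{level} of the number $\langle k,j,i\rangle$. Say that $e$ \emph{points at} $(k,j)$ at stage $s$ if $T_{e,s}\upto s$ has an entry of level $k$ and the first such entry has second coordinate $j$. For $j\leq k+1$, let $n_{k,j}\leq\infty$ be the number of stages at which no $e\leq k$ points at $(k,j)$. There are $k+2$ values of $j$ and only $k+1$ values of $e$. Hence for each $k$ there is a $j$ with $n_{k,j}=\infty$.

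Let $A=\{\langle k,j,i\rangle:j\leq k+1\wedge i<n_{k,j}\}$, and let $A_{<k}$ consist of the members of $A$ of level less than $k$. For $j\leq k+1$, put
\[
B_{k,j}=A_{<k}\cup\{\langle k,j,i\rangle:i\in\mathbb N\wedge i\leq n_{k,j}\}.
\]
The family $\mathcal F$ consisting of $A$ and the sets $B_{k,j}$ is u.c.e. If $n_{k,j}=\infty$, then $B_{k,j}\subsetneq A$. Otherwise $B_{k,j}$ has exactly one element outside $A$.

Suppose that a function $N$, computable or not, identifies every enumeration of every $B_{k,j}$. The content of any string over $A$ is contained in some $B_{k,j}\subsetneq A$, so the string has an extension over $A$ on which $N$ conjectures that $B_{k,j}$. By alternately taking such an extension and appending the next member of $A$, we obtain an enumeration of $A$ that $N$ does not identify.

We now define a learner $M$. Given $\sigma$ with nonempty content, let $k$ be the greatest level occurring in $\sigma$, and let $j$ be the second coordinate of the first entry of level $k$. The set $W_{M(\sigma)}$ consists of
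\begin{enumerate}
\item $\cont(\sigma)\cup A_{<k}\cup\{\langle k,j,i\rangle:\langle k,j,i\rangle\in A\}$, together with
\item all of $A$, if $\cont(\sigma)\subseteq A$ and $\sigma\prec T_{e,s}$ for some $e\leq k$ and $s\geq|\sigma|$.
\end{enumerate}
The condition in (2) is $\Sigma^0_1$, so these sets are uniformly c.e. If $T_e$ enumerates $A$, then (2) applies as soon as an entry of level at least $e$ has appeared. Thus $M$ identifies $T_e$.

Let $T$ be any enumeration of $B_{k,j}$. Clause (1) contributes exactly $B_{k,j}$ on almost all initial segments of $T$, so it is enough to show that (2) applies only finitely often. If $n_{k,j}$ is finite, this holds because $B_{k,j}\not\subseteq A$. Suppose that $n_{k,j}=\infty$ and that (2) applies infinitely often. Let $p$ be the position of the first entry of level $k$ in $T$. For some $e\leq k$, we have $T\upto(p+1)\prec T_{e,s}$ for infinitely many $s$. Since the approximation converges, this holds for almost all $s$. Then $e$ points at $(k,j)$ at almost all stages, contradicting $n_{k,j}=\infty$.
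\end{proof}

\section{Learning from $(\omega+1)$-c.a.\ Enumerations}\label{collapseSec}

To prove the collapse, we approximate the set being learned from the outside and from the inside. The outer approximations work on all enumerations, and it is for them that the level $\omega+1$ is needed.

\begin{Lemma}\label{outer}
Suppose that $M$ learns a family $\mathcal F$ of c.e.\ sets from $(\omega+1)$-c.a.\ enumerations. There are sets $O_{i,\rho}(\sigma)$, c.e.\ uniformly in the number $i$ and the strings $\rho$ and $\sigma$, such that for every enumeration $T$ of a set $L\in\mathcal F$:
\begin{enumerate}
\item For all $i$ and $\rho$, we have $L\subseteq O_{i,\rho}(T\upto m)$ for almost all $m$.
\item If $W_i=L$, there is a $\rho$ such that $O_{i,\rho}(T\upto m)=L$ for almost all $m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Partition the positions into uniformly computable infinite sets $C(\rho,y)$, one for each string $\rho$ and number $y$. Fix $i$. A \emph{$(\rho,y)$-trial} is a pair $(\tau,x)$ such that
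\begin{itemize}
\item $\tau$ properly extends $\rho$, and $W_{i,|\rho|}\subseteq\cont(\tau)$;
\item $C(\rho,y)$ contains $|\tau|-1$ and every position $p\geq|\rho|$ at which $\tau$ has a number;
\item for some $s$ greater than $x$ and the code of $\tau$, we have $x\in W_{M(\tau),s}$ and $y\notin W_{i,s}$.
\end{itemize}
The trials are uniformly c.e. Once $y$ enters $W_i$, we can compute the complete finite list of $(\rho,y)$-trials.

If $\cont(\rho)\cup W_{i,|\rho|}\not\subseteq\cont(\sigma)$, let $O_{i,\rho}(\sigma)=\mathbb N$. Otherwise, let $O_{i,\rho}(\sigma)$ consist of $W_i$ and all $x$ for which there is a $(\rho,y)$-trial $(\tau,x)$ with $\{y\}\cup\cont(\tau)\subseteq\cont(\sigma)$.

Statement (1) is immediate if $\cont(\rho)\cup W_{i,|\rho|}\not\subseteq L$ or if $L\subseteq W_i$. In the remaining case, choose $y\in L\setminus W_i$. There is a computable enumeration of $L$ that extends $\rho$ and has all its further numbers at positions in $C(\rho,y)$. Since $M$ identifies it, it has an initial segment $\tau$ such that $(\tau,x)$ is a $(\rho,y)$-trial for every $x\in L$. Then $L\subseteq O_{i,\rho}(T\upto m)$ as soon as $T\upto m$ contains $y$ and $\cont(\tau)$.

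For (2), let $W_i=L$. Run through the pairs $(\rho,y)$ with $y\in L$ in a computable order, and for each pair list consecutively all quadruples $(\rho,y,\tau,x)$ such that $(\tau,x)$ is a $(\rho,y)$-trial. Call a listed quadruple \emph{faulty} if $\cont(\tau)\subseteq L$ and $x\notin L$. Any $\rho$ with $\cont(\rho)\subseteq L$ that begins no faulty quadruple satisfies (2).

Assume that there is no such $\rho$. Let $\rho_0$ be the empty string, and let $(\rho_r,y_r,\rho_{r+1},x_r)$ be the first faulty quadruple that begins with $\rho_r$. Then $S=\bigcup_r\rho_r$ enumerates $L$, and $M$ is wrong on every $\rho_{r+1}$. We reach a contradiction by showing that $S$ is $(\omega+1)$-c.a.

Given a position $p$, compute its \emph{trace} as follows. Write down the pair $(\rho,y)$ with $p\in C(\rho,y)$. If $|\rho|>p$, the trace fails. If $\rho$ is empty, the trace is complete. Otherwise continue with the smaller position $|\rho|-1$. If $S(p)\neq\#$, then the trace of $p$ is $(\rho_r,y_r),\ldots,(\rho_0,y_0)$, where $|\rho_r|\leq p<|\rho_{r+1}|$. In particular, $S(p)=\#$ if the trace fails or mentions some $y\notin L$.

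In all other cases we eventually find a finite initial segment $Q$ of the list that includes all quadruples belonging to pairs in the trace. Knowing which members of $Q$ are faulty, we can check whether the definition of $S$ begins by using the pairs of the trace in reverse order. If it does, and the resulting string is longer than $p$, we read off $S(p)$. If not, $S(p)=\#$. Thus $S(p)$ is determined by $L\cap D$ through a finite table, where the finite set $D$ and the table are computed from $p$ and $Q$.

Approximate $S(p)$ by $\#$ until $Q$ is found, and from then on evaluate the table at $W_{i,s}\cap D$. If the approximation changes at all, then $Q$ has been found and there are at most $|D|+1$ changes. Hence $S$ is $(\omega+1)$-c.a.
\end{proof}

The inner approximations need only one change per entry, but they are guaranteed to be exact only on a given sequence of enumerations.

\begin{Lemma}\label{inner}
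Suppose that $M$ learns a family $\mathcal F$ of c.e.\ sets from $2$-c.a.\ enumerations, and let $(T_e)$ be uniformly $\Delta^0_2$. There are sets $I_{i,e}(\sigma)$, c.e.\ uniformly in $i$, $e$ and $\sigma$, such that for every enumeration $T$ of a set $L\in\mathcal F$:
\begin{enumerate}
\item For all $i$ and $e$, we have $I_{i,e}(T\upto m)\subseteq L$ for almost all $m$.
\item If $W_i=L$ and $T_e=T$, then $I_{i,e}(T\upto m)=L$ for almost all $m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $S_{e,s}(\langle p,t\rangle)=T_{e,t}(p)$ if $T_{e,u}(p)=T_{e,t}(p)$ whenever $t\leq u\leq s$, and let it be $\#$ otherwise. The limit $S_e$ is a $2$-c.a.\ enumeration with the same content as $T_e$. Let $V_e(\sigma)$ consist of $\cont(\sigma)$ and all $z$ such that
\[
(\exists s\geq|\sigma|)\Big(\sigma\prec T_{e,s}\ \wedge\ (\forall n)\big(z\leq n\leq|\sigma|\rightarrow z\in W_{M(S_{e,s}\upto n)}\big)\Big).
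\]
These sets are uniformly c.e., and so are the sets
\[
I_{i,e}(\sigma)=\bigcup\{W_{i,s}:W_{i,s}\subseteq V_e(\sigma)\}.
\]

We first show that each $z\notin L$ belongs to $V_e(T\upto m)$ for only finitely many $m$. If $T\neq T_e$, then for large $m$ no $s\geq m$ satisfies $T\upto m\prec T_{e,s}$. If $T=T_e$, then $M$ identifies $S_e$, so there is an $n\geq z$ with $z\notin W_{M(S_e\upto n)}$. For large $m$, every $s\geq m$ satisfies $S_{e,s}\upto n=S_e\upto n$, and so $z$ is excluded.

Statement (1) is clear if $W_i\subseteq L$. Otherwise let $s$ be least with $W_{i,s}\not\subseteq L$. By the last paragraph, $W_{i,s}\not\subseteq V_e(T\upto m)$ for almost all $m$. For such $m$, we have $I_{i,e}(T\upto m)\subseteq W_{i,s-1}\subseteq L$.

For (2), choose $n_0$ such that $W_{M(S_e\upto n)}=L$ for all $n\geq n_0$. Every $z\in L$ with $z\geq n_0$ belongs to every $V_e(T\upto m)$, as any sufficiently large $s$ witnesses. The finitely many other members of $L$ eventually appear in $T$. Thus $L\subseteq V_e(T\upto m)$ for almost all $m$, and (2) follows.
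\end{proof}

The way in which we combine the two approximations is adapted from the proof that TxtBC-learners can be made partially set-driven, which Dosko\v{c} and K\"otzing \cite{dk} give following Jain; see also \cite{berger}.

\begin{Theorem}\label{collapse}
Suppose that a family $\mathcal F$ of c.e.\ sets is learnable from $(\omega+1)$-c.a.\ enumerations. Then for every uniformly $\Delta^0_2$ sequence $(T_e)$, it is learnable from $\{T_e:e\in\mathbb N\}$. In particular, $\BC[\alpha]=\BC[\omega+1]$ for every computable $\alpha>\omega$.
\end{Theorem}

\begin{proof}
Number the triples $(i,e,\rho)$ effectively. For the $r^{th}$ triple, write $I_r$ for $I_{i,e}$ and $O_r$ for $O_{i,\rho}$. Define a learner $N$ by
\[
W_{N(\sigma)}=\bigcup_r\Big(I_r(\sigma)\cap\bigcap_{r'<r}O_{r'}(\sigma)\Big).
\]
Suppose that $T_e$ enumerates $L\in\mathcal F$. By Lemmas \ref{outer} and \ref{inner}, there is an $r_0$ such that almost all $\sigma\prec T_e$ satisfy $I_r(\sigma)\subseteq L\subseteq O_r(\sigma)$ for every $r\leq r_0$, with both inclusions equalities for $r=r_0$. For such $\sigma$, the terms with $r<r_0$ are contained in $L$, the term with $r=r_0$ equals $L$, and the terms with $r>r_0$ are contained in $O_{r_0}(\sigma)=L$. Hence $N$ identifies $T_e$.
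\end{proof}

It follows that a single family rules out all of the strengthenings of Theorem \ref{berosThm} under consideration.

\begin{Corollary}\label{single}
There is a u.c.e.\ family that is not TxtBC-learnable, even by a noncomputable learner, but is learnable from each uniformly $\Delta^0_2$ sequence of enumerations. It belongs to $\BC[\alpha]$ for every computable $\alpha$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{exampleThm} to a sequence that contains all $(\omega+1)$-c.a.\ enumerations, and then apply Theorem \ref{collapse}.
\end{proof}

\section{Learning from $\alpha$-c.a.\ Enumerations for $\alpha\leq\omega$}\label{strictSec}

We now show that the hierarchy does not collapse anywhere below $\omega+1$. Throughout this section, either $\alpha=n+1$ for a fixed $n\in\mathbb N$, or $\alpha=\omega$.

We need a list of the $\alpha$-c.a.\ enumerations that keeps track of the bounds. Fix uniformly partial computable functions $b_e$ and a computable array $T_{e,s}(p)$ with values in $\mathbb N\cup\{\#,\uparrow\}$, having the following properties.
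\begin{itemize}
\item If $T_{e,s}(p)\neq{\uparrow}$, then $b_e(p)$ is defined, the entry never returns to $\uparrow$, and it changes at most $b_e(p)$ more times.
\item If $\alpha=n+1$, then $b_e$ is the constant $n$, regarded as having converged at stage $0$.
\item Every $\alpha$-c.a.\ enumeration equals $T_e=\lim_sT_{e,s}$ for some $e$.
\end{itemize}
Such an array is obtained by running all programs for approximations and bounds and ignoring changes in excess of the bound. The passage from $\uparrow$ to a first value is not counted as a change. Note that if $T_e$ is an enumeration, so that it never takes the value $\uparrow$, then $b_e$ is total.

The basic diagonalization is that of \cite[Lemma 4.3]{beros}. A learner for an infinite set $\{x_0,x_1,\ldots\}$ must conjecture elements that it has not yet seen. We can therefore make it wrong about another set $A$, by putting $x_0,\ldots,x_{h-1}$ into $A$ for a suitable $h$ and withholding the rest. The difficulty is that our own learner must also conjecture unseen elements, and so it too becomes wrong on certain strings. We prepare many suitable values of $h$ in advance, in such a way that those strings have prescribed entries at prescribed positions. An $\alpha$-c.a.\ enumeration can be driven off these entries only a bounded number of times. The enumeration that we build can afford one more change.

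The preparation is carried out by the following procedure, which we call a \emph{search}. Its parameters are a number $k$, a set $J\subseteq\{0,\ldots,k\}$, a computable sequence of distinct numbers $x_0,x_1,\ldots$, and a c.e.\ set $G$ with finite approximations $G_m$. It maintains a counter $\ell$, initially $1$. To \emph{take a new element} is to take $x_\ell$ and increase $\ell$ by one.

A \emph{pattern} is a finite partial function from positions to numbers. A string or enumeration \emph{matches} a pattern if it extends it as a function. The search issues \emph{promises} $(\pi,t,r)$, where $\pi$ is a pattern and $1\leq t\leq r\leq\ell$. The intended meaning is that our learner will conjecture $x_0,\ldots,x_{r-1}$ on strings that match $\pi$ and contain $x_{t-1}$. The promise \emph{crosses} $h$ if $t\leq h<r$.

The search is organized into \emph{calls}. A call of level $e$ has at most one \emph{background} subcall and at most one \emph{foreground} subcall, both of level $e+1$. As on a tree of strategies, these correspond to the guesses that a certain approximation diverges or converges. When a call $\gamma$ is created, it takes new elements $w_{\gamma,0},\ldots,w_{\gamma,k}$ and records the resulting value of $\ell$ as $h(\gamma)$. A call may eventually \emph{return} a finite ordered tree whose nodes are calls.

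The search proceeds in steps $m=1,2,\ldots$, and step $m$ may be performed only after $b_j(p)$ has converged for all $j\in J$ and $p<m$. Step $1$ creates a root call of level $0$. Each later step visits the root call. The search halts when the root call returns.

\medskip
\textbf{Visiting a call $\gamma$ of level $e$ at step $m$:} For $j\leq k$, let $p_{\gamma,j}$ be the least $p<m$ with $T_{e,m}(p)=w_{\gamma,j}$. If all of these positions exist, let $\pi_\gamma$ be the pattern $p_{\gamma,j}\mapsto w_{\gamma,j}$, and put
\[
c_\gamma=1+\sum_{j\in J}b_j(p_{\gamma,j}).
\]
Follow the first case that applies.
\begin{enumerate}
\item[(V1)] If $h(\gamma)\in G_m$, return the tree whose only node is $\gamma$.
\item[(V2)] If this is the first visit, or $\pi_\gamma$ is undefined, or $\pi_\gamma$ is not the same as at the previous visit, discard the foreground subcall and all stored trees. If there is no background subcall, create one. Otherwise visit it, and if it returns a tree, return the same tree.
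\item[(V3)] If there is no foreground subcall, take a new element, let $t_\gamma$ be the resulting value of $\ell$, and create a foreground subcall.
\item[(V4)] Otherwise, issue the promise $(\pi_\gamma,t_\gamma,\ell)$ and visit the foreground subcall. If it returns a tree, drop the subcall and store the tree. If this makes $i$ stored trees, record the current value of $\ell$ as $h(\gamma,i)$. If $i=c_\gamma$, return the tree that has root $\gamma$ and the stored trees, in order, as its subtrees.
\end{enumerate}
\medskip

Suppose that the search halts, and consider the tree returned by the root call. For an internal node $\delta$, the symbols $\pi_\delta$, $p_{\delta,j}$, $c_\delta$ and $h(\delta,i)$ denote their final values. The \emph{marks} of the tree are its leaves and the pairs $(\delta,i)$ with $\delta$ internal and $1\leq i\leq c_\delta$. The \emph{guards} of a leaf are its proper ancestors. The guards of $(\delta,i)$ are the proper ancestors of $\delta$.

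Order the marks from left to right, placing $(\delta,i)$ immediately after the marks within the $i^{th}$ subtree of $\delta$. This is the order in which the values $h(\mu)$ were recorded, so $h$ is nondecreasing. Moreover, if $\delta$ is a guard of $\mu$, then each $w_{\delta,j}$ is among $x_0,\ldots,x_{h(\mu)-1}$.

\begin{Lemma}\label{search}
A search has the following properties.
\begin{enumerate}
\item Suppose that it performs infinitely many steps. Then $G$ is coinfinite and $\ell\to\infty$. If $T_e$ is an enumeration whose content includes every $x_i$, then there are a number $t$ and a pattern $\pi$ matched by $T_e$ such that $(\pi,t,r)$ is issued for arbitrarily large $r$.
\item Suppose that it halts. Then $h(\nu)\in G$ for every leaf $\nu$. If $\mu$ is a mark and a promise $(\pi,t,r)$ crosses $h(\mu)$, then $\pi=\pi_\delta$ for some guard $\delta$ of $\mu$.
\end{enumerate}
\end{Lemma}

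\begin{proof}
(1) A call that returns is never visited again. We show by induction that for each $e$, some call $\gamma_e$ of level $e$ is visited infinitely often. Let $\gamma_0$ be the root call. If $\gamma_e$ follows (V2) infinitely often, let $\gamma_{e+1}$ be its background subcall. Otherwise its pattern is eventually constant, and the number of its stored trees stabilizes below $c_{\gamma_e}$. It then has a final foreground subcall, which we take as $\gamma_{e+1}$.

The numbers $h(\gamma_e)$ are distinct, and by (V1) none is in $G$. So $G$ is coinfinite and $\ell\to\infty$. If $T_e$ is an enumeration containing every $x_i$, then the positions $p_{\gamma_e,j}$ converge, and $T_e$ matches the final pattern of $\gamma_e$. At almost every visit, $\gamma_e$ then issues a promise with this pattern and a fixed $t$.

(2) Leaves arise only from (V1), which gives the first assertion. Let $\beta=\mu$ if $\mu$ is a leaf, and let $\beta=\delta$ if $\mu=(\delta,i)$. Consider the moment at which $h(\mu)$ was recorded, and let $\gamma_0,\ldots,\gamma_u=\beta$ be the chain of subcalls leading from the root call to $\beta$. Each of these calls eventually returns a tree that contains the mark $\mu$. We observe the following for $v<u$.
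\begin{itemize}
\item If $\gamma_{v+1}$ is the background subcall of $\gamma_v$, then $\gamma_v$ has no foreground subcall at this moment.
\item If $\gamma_{v+1}$ is the foreground subcall of $\gamma_v$, then $\gamma_v$ never again follows (V1) or (V2), since either would lose $\mu$. So $\gamma_v$ is a guard of $\mu$, it already has its final pattern, and its background subcall is never visited again.
\end{itemize}
The call $\beta$ has no foreground subcall at this moment. If $\mu$ is a leaf, then $\beta$ has just been created and has no background subcall either. If $\mu=(\delta,i)$, then the background subcall of $\beta$ is never visited again, for the same reason as above. Consequently, any call that has a foreground subcall at this moment and is visited later is a guard of $\mu$ and already has its final pattern.

Suppose that a call $\gamma$ issues $(\pi,t,r)$ with $t\leq h(\mu)<r$. Since $r>h(\mu)$, the promise is issued after the moment in question. Since $t\leq h(\mu)$, the foreground subcall for which $t_\gamma=t$ was set already existed at that moment. Hence $\gamma$ is a guard of $\mu$ and $\pi$ is its final pattern.
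\end{proof}

\begin{Theorem}\label{strict}
For $1\leq\alpha\leq\omega$, there is a u.c.e.\ family that is learnable from $\alpha$-c.a.\ enumerations but not from $(\alpha+1)$-c.a.\ enumerations.
\end{Theorem}

\begin{proof}
Uniformly in $d$, we construct a u.c.e.\ family $\mathcal F_d$ of nonempty subsets of $U=\{\langle d,x\rangle:x\in\mathbb N\}$ and a learner $M$ that learns $\mathcal F_d$ from $\alpha$-c.a.\ enumerations. We ensure that $N=N_d$ does not learn $\mathcal F_d$ from $(\alpha+1)$-c.a.\ enumerations. Since $d$ can be read off the first number in an enumeration, $\bigcup_d\mathcal F_d$ is then as required.

Effectively choose distinct members $y$, $z^a$ and $x^a_i$ of $U$, for $a\geq1$ and $i\geq0$. Partition the positions into uniformly computable infinite sets $C_0,C_1,\ldots$. We enumerate a set $A$ and maintain a string, called the \emph{display}, which is initially empty. The display never gets shorter, and its content is always contained in $A$. To \emph{erase} an entry is to replace it by $\#$.

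We also maintain a finite stack of \emph{attacks}, numbered $a=1,2,\ldots$ in the order in which they are launched. Each attack has a \emph{rank} $k$ and a set $J\subseteq\{0,\ldots,k\}$. When attack $a$ is launched, it is put on top of the stack, $z^a$ is enumerated into $A$, and we fix the following notation.
\begin{itemize}
\item $s_a$ is the current stage and $\tau_a$ is the current display.
\item $X_a=\cont(\tau_a)\cup\{x^a_i:i\in\mathbb N\}$. Note that $z^a\notin X_a$.
\item $q^a_0<q^a_1<\cdots$ are the members of $C_a$ that are at least $|\tau_a|$.
\item $R_a$ is the computable enumeration of $X_a$ that extends $\tau_a$, has $x^a_i$ at position $q^a_i$, and has pauses elsewhere.
\item $G^a$ is the set of all $h$ such that $W_{N(R_a\upto q^a_h)}$ contains $x^a_i$ for some $i\geq h$.
\end{itemize}
The attack runs its own search, with parameters $k$, $J$, $(x^a_i)$ and $G^a$, and with counter $\ell_a$. It also has a \emph{cut}, which is initially $0$ and never decreases. The number $x^a_i$ is enumerated into $A$ exactly when the cut exceeds $i$. To \emph{cancel} an attack is to remove it from the stack and set its cut to $\ell_a$.

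An attack can launch another in two ways.
\begin{itemize}
\item To \emph{pin} $j\in J$ is to launch an attack with rank $k$ and set $J\setminus\{j\}$.
\item To \emph{pass on} is to append all current members of $A$ to the display, at positions in $C_0$ with pauses in between, and then to launch an attack with rank $k+1$ and set $\{0,\ldots,k+1\}$.
\end{itemize}

\medskip
\textbf{Stage $0$:} Launch an attack with rank $0$ and set $\{0\}$.

\textbf{Stage $s>0$:} Let $a$ be the lowest attack on the stack that is neither retired nor waiting for a condition that fails at stage $s$. This attack \emph{acts}. It cancels all attacks above it and erases all entries at positions in $C_0$ that are at least $|\tau_a|$. It then continues the program below, stopping after a launch or after a step of its search that does not halt. An attack waits or retires only after a launch, so the top attack is always able to act.

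\smallskip
\textit{Phase 1.} Perform the steps of the search. Whenever the next step is held up because some $b_j(p)$ has not converged, pin $j$ and wait for $b_j(p)$ to converge. When the search halts, erase all entries at positions $p\geq|\tau_a|$, pad the display with pauses to length at least $q^a_{\ell_a}$, and go to Phase 2.

\smallskip
\textit{Phase 2.} As long as there are an internal node $\delta$ and a $j\in J$ such that the approximation to $T_j(p_{\delta,j})$ has not yet taken any value other than $\uparrow$ and $w_{\delta,j}$, choose such a pair, pin $j$, and wait until it takes another value. When no such pair remains, go to Phase 3 and move to the leftmost leaf.

\smallskip
\textit{Phase 3.} The attack moves through the marks from left to right. On reaching a mark $\mu$, it sets its cut to $h(\mu)$. A \emph{threat} is a pair $(\delta,j)$ such that $\delta$ is a guard of the current mark, $j\in J$, and $T_{j,s}(p_{\delta,j})=w_{\delta,j}$.

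On reaching a leaf $\nu$, write $x^a_i$ at position $q^a_i$ for every $i<h(\nu)$, pass on, and wait for a threat.

To answer a threat $(\delta,j)$, first erase $w_{\delta,j}$ from its position in $C_a$. Then there are two cases.
\begin{enumerate}
\item[(a)] If the approximation to $T_j(p_{\delta,j})$ has already changed $b_j(p_{\delta,j})$ times, set the cut to $\ell_a$, pin $j$, and \emph{retire}.
\item[(b)] Otherwise move to the mark $(\delta,i)$, where the current mark lies within the $i^{th}$ subtree of $\delta$. Pin $j$, and wait until there is a threat or $T_{j,s}(p_{\delta,j})\neq w_{\delta,j}$. If there is then a threat, answer it. If not, move to the leftmost leaf of the $(i+1)^{st}$ subtree of $\delta$.
\end{enumerate}

\medskip
For each attack $a$ that is launched, enumerate a set $B_a$ consisting of $\cont(\tau_a)$ and the numbers $x^a_i$ with $i<\ell_a$. If $a$ is cancelled or its search halts, enumerate all of $U$ into $B_a$. The u.c.e.\ family $\mathcal F_d$ consists of $A$ and the sets $B_a$.

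\medskip
\textbf{Verification:} Observe first that the display extends $\tau_a$ for as long as $a$ is on the stack. Indeed, $a$ and the attacks above it alter only positions $p\geq|\tau_a|$, and an action by a lower attack cancels $a$.

\smallskip
\textit{Claim 1: When an attack answers $(\delta,j)$ for the $f^{th}$ time, the approximation to $T_j(p_{\delta,j})$ has changed at least $2f-1$ times. The subtree required in (b) always exists.}

By Phase 2, the approximation takes a value other than $\uparrow$ and $w_{\delta,j}$ before the first answer. This accounts for one change. After an answer to $(\delta,j)$, the node $\delta$ is not a guard of the current mark. It becomes one again only if the attack moves from $(\delta,i)$ into the next subtree of $\delta$, which requires the approximation to differ from $w_{\delta,j}$. Thus there are at least two changes between consecutive answers.

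It follows that $(\delta,j)$ is answered at most $b_j(p_{\delta,j})$ times, so threats involving $\delta$ are answered at most $c_\delta-1$ times in all. The $(i+1)^{st}$ subtree of $\delta$ is entered only from $(\delta,i)$, and so reaching $(\delta,i)$ takes $i$ such answers. Hence $(\delta,c_\delta)$ is never reached.

\smallskip
\textit{Claim 2: Suppose that the latest action of $a$ answered $(\delta,j)$, and that $a'$ is above $a$ on the stack and has the same rank. Then $w_{\delta,j}\notin X_{a'}$.}

The number $w=w_{\delta,j}$ does not occur in $\tau_a$. It can appear in the display only at its own position in $C_a$ and at positions in $C_0$. All such occurrences were erased in the latest action of $a$, so $w$ was absent when the next attack on the stack was launched. Suppose inductively that $w$ does not occur in $\tau_{a''}$, where $a''$ lies strictly between $a$ and $a'$. The attack $a''$ launched its successor by pinning, after erasing all entries in $C_0$ beyond $\tau_{a''}$. So $w$ was again absent at that launch. Thus $w$ does not occur in $\tau_{a'}$, and the claim follows.

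\smallskip
\textit{Claim 3: $N$ fails to identify some $(\alpha+1)$-c.a.\ enumeration of a member of $\mathcal F_d$.}

Suppose first that the search of some attack $a$ performs infinitely many steps. By Lemma \ref{search}(1), $B_a=X_a$ and $G^a$ is coinfinite. For $h\notin G^a$, the hypothesis $N(R_a\upto q^a_h)$ omits $x^a_h$. So $N$ fails on the computable enumeration $R_a$ of $B_a$.

Otherwise every attack acts only finitely often. By induction, each place on the stack is eventually occupied by a permanent attack, whose last action launches the next permanent attack. Ranks do not decrease up the stack, and at most $k+2$ attacks on the stack have rank $k$. So infinitely many permanent attacks end by passing on. The display therefore converges to the union $T$ of the strings $\tau_a$ for permanent $a$, and $T$ enumerates $A$.

Let $a$ be a permanent attack that ends by passing on at a leaf $\nu$, and put $h=h(\nu)$. At the end of Phase 1, the positions from $|\tau_a|$ up to $q^a_{\ell_a}-1$ were filled with pauses, and afterward only $a$ wrote there. Hence $R_a\upto q^a_h\prec T$. Since $h\in G^a$, the hypothesis of $N$ on this string contains some $x^a_i$ with $i\geq h$, and this number is not in $A$. These strings have unbounded length, so $N$ does not identify $T$.

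It remains to count changes. We approximate $T(p)$ by the successive entries of the display at $p$, beginning when the display first becomes longer than $p$. An entry in $C_0$ changes at most once. An entry in $C_a$ is a pause until the search of $a$ halts. If it does not hold a number $w_{\delta,j}$ for which $a$ answers a threat, then $a$ changes it at most once.

Suppose that $a$ answers $(\delta,j)$ exactly $f\geq1$ times, and put $b=b_j(p_{\delta,j})$. If the last answer follows (a), then $a$ changes the entry for $w_{\delta,j}$ at most $2f$ times, and Claim 1 gives $2f-1\leq b$. If the last answer follows (b), then $a$ changes it at most $2f+1$ times, and Claim 1 gives $2f-1\leq b-1$. In both cases there are at most $b+1$ changes.

If $\alpha=n+1$, no search is ever held up, so the erasure at the end of Phase 1 has nothing to erase. Every entry therefore changes at most $n+1$ times, and $T$ is $(n+2)$-c.a. If $\alpha=\omega$, an entry in $C_a$ may change once more, when a lower attack erases it after $a$ has been cancelled. A bound for the entries in $C_a$ can still be computed when the search of $a$ halts, and none of them changes earlier. So $T$ is $(\omega+1)$-c.a.

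\smallskip
We now define $M$. A promise $(\pi,t,r)$ issued by the search of attack $a$ \emph{applies} to $\sigma$ if
\[
|\sigma|>s_a,\qquad x^a_{t-1}\in\cont(\sigma)\subseteq X_a,\qquad\text{and $\sigma$ matches $\pi$.}
\]
If $y\in\cont(\sigma)$, let $W_{M(\sigma)}=U$. Otherwise $W_{M(\sigma)}$ consists of
\begin{itemize}
\item $\cont(\sigma)$;
\item all of $A$, if $\cont(\sigma)\subseteq A$;
\item $x^a_0,\ldots,x^a_{r-1}$, for every promise $(\pi,t,r)$ of an attack $a$ that applies to $\sigma$.
\end{itemize}
These sets are c.e.\ uniformly in $d$ and $\sigma$.

\smallskip
\textit{Claim 4: If $T_e$ is an enumeration of a set $L\in\mathcal F_d$, then $M$ identifies $T_e$.}

This is clear if $L=U$. No other member of $\mathcal F_d$ contains $y$, and two cases remain.

\textit{Case 1:} $L=B_a\neq U$. Then $a$ is never cancelled and never leaves Phase 1, so its cut remains $0$. The member $x^a_0$ of $B_a$ therefore lies neither in $A$ nor in any $X_{a'}$ with $a'\neq a$. Once it appears in $\sigma\prec T_e$, we have $\cont(\sigma)\subseteq W_{M(\sigma)}\subseteq B_a$. This suffices if $B_a$ is finite. If $B_a$ is infinite, then the search performs infinitely many steps and $B_a=X_a$. Take $\pi$ and $t$ from Lemma \ref{search}(1). For almost all $\sigma\prec T_e$, every issued promise $(\pi,t,r)$ applies to $\sigma$ and $\cont(\tau_a)\subseteq\cont(\sigma)$. For these $\sigma$, we have $W_{M(\sigma)}=B_a$.

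\textit{Case 2:} $L=A$. For every $\sigma\prec T_e$, we have $A\subseteq W_{M(\sigma)}$. If the inclusion is strict, then some promise $(\pi,t,r)$ of an attack $a$ applies to $\sigma$, with $x^a_{t-1}\in A$ and $x^a_{r-1}\notin A$. This promise crosses the final cut of $a$. No promise crosses $0$ or the final value of $\ell_a$. Hence $a$ reaches Phase 3, is never cancelled, never retires, and ends at some mark $\mu$. We show that its rank $k$ is less than $e$. Assume instead that $e\leq k$, and let $J$ be the set of $a$.

Suppose that $e\in J$. By Lemma \ref{search}(2), $\pi=\pi_\delta$ for a guard $\delta$ of $\mu$. Since $\sigma$ matches $\pi$, we have $T_e(p_{\delta,e})=w_{\delta,e}$. Then $(\delta,e)$ is a threat at almost all stages, so $a$ would answer it, a contradiction.

Suppose that $e\notin J$. Then some attack $a'$ of the same rank, below $a$ on the stack, pinned $e$ in its last action. This did not happen in Phase 1, because $b_e$ is total. It did not happen in Phase 2 either: the cut of $a'$ would remain $0$, and $T_e$ would take either the value $\uparrow$ or a value $w_{\delta,e}\notin A$. So $a'$ answered a threat $(\delta,e)$. In case (a) the approximation to $T_e(p_{\delta,e})$ cannot change again, and in case (b) a change would cause $a'$ to act. Hence $T_e(p_{\delta,e})=w_{\delta,e}$. At most one step of a search is performed per stage, so $p_{\delta,e}<s_a<|\sigma|$, and $w_{\delta,e}$ occurs in $\sigma$. By Claim 2, this contradicts $\cont(\sigma)\subseteq X_a$.

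Thus every error of $M$ on $T_e$ is due to a permanent attack of rank less than $e$. There are finitely many such attacks $a$. The promises of $a$ cease to apply once the number $z^a\in A\setminus X_a$ has appeared in $T_e$. Therefore $M$ identifies $T_e$.

Claims 3 and 4 complete the proof.
\end{proof}

\section{Conclusion}

By Theorems \ref{collapse} and \ref{strict}, for computable ordinals $1\leq\alpha<\beta$ we have $\BC[\alpha]=\BC[\beta]$ if and only if $\alpha>\omega$. By Corollary \ref{single}, none of these classes equals $\BC$. The dependence of the learner on the sequence in that corollary cannot be removed. One learner for all uniformly $\Delta^0_2$ sequences would identify every $\Delta^0_2$ enumeration of every member of the family, and Theorem \ref{berosThm} would then make the family TxtBC-learnable.

We have not determined whether $\BC[\omega]$ is the intersection of the classes $\BC[n]$ for finite $n$. It would also be of interest to know whether the corresponding hierarchies collapse, and at which ordinals, when the hypotheses are allowed a bounded or a finite number of anomalies.

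\end{document}
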